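# Price of Dependence Revisited: A Short Analysis of Optimistic Continuous Greedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit stochastic submodular maximization with dependent items under packing constraints. Tang (2019) showed that a non-adaptive policy, based on the optimistic continuous greedy algorithm, earns at least a fraction $\alpha\big(1-\mathrm e^{-\frac{\kappa}{2}+\frac{\kappa}{18m^2}}-\frac{\kappa+2}{3m\kappa}\big)$ of the optimal adaptive utility. Here $\alpha$ is the rounding factor, $\kappa$ is the degree of independence, and $m$ is the number of items. We give a short proof of the larger ratio $\alpha\big(\frac{\kappa}{1+\kappa}-\frac{2}{9m}\big)$ for the same policy, with the same step size and sample size. The idea is to treat the weights sampled at the start of a round as estimates of the gradient at its end, so that the discretization errors telescope. The same inequalities improve the leading term to $1-\mathrm e^{-\kappa}$ and bound the adaptivity gap under prefix-closed constraints by $1+1/\kappa$.

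## 1. Introduction

In stochastic submodular maximization (Asadpour et al. 2008, Asadpour and Nazerzadeh 2016), every item has a random state that is revealed when the item is picked. The utility is a monotone submodular function of the picked items and their states. For instance, an item may be a sensor, and its state the set of targets it turns out to cover. An adaptive policy reacts to what it has seen, whereas a non-adaptive policy commits to its items in advance.

For independent states and a matroid constraint, non-adaptive policies attain a fraction $1-1/\mathrm e$ of the adaptive optimum. For arbitrary dependent states, no constant fraction is possible (Asadpour and Nazerzadeh 2016). Tang (2019) connected these cases through the degree of independence $\kappa$, and Theorem 1 of that paper is the ratio quoted above. Its proof imports two estimates from Calinescu et al. (2011). One bounds the gain of a round through the event that exactly one item is sampled, and the other is a concentration argument for the estimated weights. They lead to a recurrence with time-dependent coefficients.

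In this paper, we prove Tang's theorem without either estimate and without a recurrence. The gain of a round is at least its linear gain measured with the gradient at the *end* of the round. The algorithm uses the gradient at the start, but the gradient only decreases, so the differences telescope over the run. Sampling errors enter linearly, so a variance bound handles them. Adding up the rounds finishes the proof. The only result we quote is the rounding guarantee by which Tang specifies the second stage of the policy.

Several ingredients come from earlier work. Inequality (6) below is Tang's, and we prove it in full. Comparing every greedy step with the final solution goes back to Fisher et al. (1978), and end-of-round bounds for continuous greedy appear in Badanidiyuru and Vondrák (2014). Mokhtari et al. (2018) also bound gradient errors in expectation. Their Frank–Wolfe analysis, like that of Bian et al. (2017), controls discretization by smoothness. At Tang's step size, the generic bound on second derivatives gives a total error of $1/18$ of the optimum, while telescoping gives the $O(1/m)$ that the theorem requires. Ganz Rozenman et al. (2026) avoid discretization altogether, but with a different algorithm designed for matroids.

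## 2. Preliminaries

### 2.1. Submodular Function and Multilinear Extension

For a set function $h$, write $h_X(u)=h(X\cup\{u\})-h(X)$. The function is monotone and submodular if $h_X(u)\ge h_{X'}(u)\ge0$ for all $X\subseteq X'$ and all $u$. In that case, adding the elements of $Y$ to $X$ one at a time gives

$$
h(Y)\le h(X\cup Y)\le h(X)+\sum_{u\in Y}h_{X_u}(u)\qquad\text{for any subsets }X_u\subseteq X. \tag{1}
$$

Let $g:2^E\to\mathbb R_{\ge0}$ be monotone and submodular. For $x\in[0,1]^E$, let $R(x)$ contain each $e\in E$ independently with probability $x_e$. The multilinear extension $F(x)=\mathbb E[g(R(x))]$ is affine in each coordinate $x_e$, with slope

$$
\partial_eF(x)=\mathbb E\big[g_{R(x)\setminus e}(e)\big].
$$

For $x\le x'$ we have

$$
\nabla F(x)\ge\nabla F(x')\ge0,\qquad F(x')-F(x)\ge\langle x'-x,\nabla F(x')\rangle. \tag{2}
$$

For the first claim, couple the random sets so that $R(x)\subseteq R(x')$. For the second, raise the coordinates from $x$ to $x'$ one at a time; by the first claim, each slope is at least its value at $x'$.

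## 3. Notations and Problem Formulation

### 3.1. Items and States

There is a set $E$ of $m$ items and a set $O$ of states. A random realization $\Phi$, drawn from a known discrete prior, assigns a state to every item. We regard $\Phi_e$ as an item–state pair in $E\times O$ and write $\Phi_S=\{\Phi_e:e\in S\}$.

### 3.2. Utility Function and Problem Formulation

The utility $f:2^{E\times O}\to\mathbb R_{\ge0}$ is monotone and submodular, and the constraint $\mathcal I\subseteq2^E$ is downward-closed. A policy $\pi$ uses the states observed so far to pick a new item or to stop. It is feasible if the picked set $E(\pi,\Phi)$ always lies in $\mathcal I$, and its utility is $f(\pi)=\mathbb E[f(\Phi_{E(\pi,\Phi)})]$.

Let $\pi^\diamond$ be an optimal feasible policy, and put $\mathrm{OPT}=f(\pi^\diamond)$. A randomized policy is a mixture of deterministic ones, so we take $\pi^\diamond$ to be deterministic.

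### 3.3. More Notations and Degree of Independence

From now on, $g(S)=\mathbb E[f(\Phi_S)]$ is the utility of picking $S$ non-adaptively, and $F$ is its multilinear extension. The function $g$ is monotone and submodular, being an average of such functions. For a fixed item–state pair $\phi_e$, put

$$
g_S(\phi_e)=\mathbb E\big[f_{\Phi'_S}(\phi_e)\big],
$$

where $\Phi'$ is an independent copy of $\Phi$. (Tang uses the letter $f$ for both $f$ and $g$.)

**Definition 1 (Degree of Independence; Tang 2019).** The degree of independence is the largest $\kappa\in[0,1]$ such that

$$
\kappa\,\mathbb E\big[g_S(\Phi_e)\mid\Phi_V=\phi_V\big]\le g_S(e) \tag{3}
$$

for all $e\in E$, all $S,V\subseteq E\setminus e$, and all possible $\phi_V$.

This is Tang's minimum of ratios with the denominators cleared. Independent items have $\kappa=1$.

## 4. Algorithm Design

We recall Tang's non-adaptive policy $\pi^g$. Let $P=\mathrm{conv}\{\mathbf 1_I:I\in\mathcal I\}$, $N=9m^2$, and $\delta=1/N$.

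**Stage 1: Optimistic Continuous Greedy Algorithm.** Start from $y_0=0$. In round $k=1,\dots,N$, do the following.

1. For each $e$, let $\widetilde w_k(e)$ be the average of $g_{R\setminus e}(e)$ over $\lceil10N^2(1+\ln m)\rceil$ fresh independent samples $R$ of $R(y_{k-1})$.
2. Choose $v_k\in P$ to maximize $\langle v_k,\widetilde w_k\rangle$.
3. Set $y_k=y_{k-1}+\delta v_k$.

The output $y_N$ is the average of the $v_k$, so it lies in $P$.

**Stage 2: Rounding Fractional Solution.** Without observing any states, round $y_N$ to a random set $I\in\mathcal I$ satisfying

$$
\mathbb E[g(I)\mid y_N]\ge\alpha F(y_N), \tag{4}
$$

and pick $I$. Thus $f(\pi^g)=\mathbb E[g(I)]$.

Tang takes (4) from Chekuri et al. (2014, Theorem 1.3), which reads as follows. A contention resolution scheme maps $x\in P$ and $B\subseteq E$ to a random feasible set $\rho_x(B)\subseteq B\cap\operatorname{supp}(x)$. It is *$\alpha$-balanced* if $\Pr[e\in\rho_x(R(x))]\ge\alpha x_e$ for all $x$ and $e$. It is *monotone* if $\Pr[e\in\rho_x(B)]\ge\Pr[e\in\rho_x(B')]$ whenever $e\in B\subseteq B'$. For a scheme with both properties and any nonnegative monotone submodular $g$, we have $\mathbb E[g(\rho_x(R(x)))]\ge\alpha F(x)$.

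Tang leaves the monotonicity of the scheme implicit when invoking this result. Like Tang's proof, ours uses the rounding only through (4). For a matroid, pipage rounding gives (4) with $\alpha=1$ (Calinescu et al. 2011).

## 5. Performance Analysis

**Theorem 1.** *Suppose that Stage 2 uses an $\alpha$-balanced contention resolution scheme as above, or any other rounding satisfying (4). Then*

$$
f(\pi^g)\ge\alpha\Big(\frac{\kappa}{1+\kappa}-\frac{2}{9m}\Big)f(\pi^\diamond). \tag{5}
$$

*In particular, for $\kappa>0$,*

$$
f(\pi^g)\ge\alpha\Big(1-\mathrm e^{-\frac{\kappa}{2}+\frac{\kappa}{18m^2}}-\frac{\kappa+2}{3m\kappa}\Big)f(\pi^\diamond).
$$

*Proof.* Let $A=E(\pi^\diamond,\Phi)$ and $y^\diamond=\mathbb E[\mathbf 1_A]\in P$.

**The optimal policy.** We first show that, for every $x\in[0,1]^E$,

$$
\kappa\big(\mathrm{OPT}-F(x)\big)\le\langle y^\diamond,\nabla F(x)\rangle. \tag{6}
$$

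Fix $S\subseteq E$. Apply (1) to $f$ with $Y=\Phi_A$, $X=\Phi'_S$, and the subsets $\Phi'_{S\setminus e}$. Averaging over $\Phi'$ gives

$$
f(\Phi_A)-g(S)\le\sum_{e\in E}\mathbf 1[e\in A]\,g_{S\setminus e}(\Phi_e).
$$

The event $e\in A$ is determined by $\Phi_{E\setminus e}$, because runs of $\pi^\diamond$ on two realizations that differ only at $e$ coincide until $e$ has been picked. Take expectations, conditioning the term of $e$ on $\Phi_{E\setminus e}$. By (3) with $V=E\setminus e$,

$$
\kappa\big(\mathrm{OPT}-g(S)\big)\le\sum_{e\in E}y^\diamond_e\,g_{S\setminus e}(e).
$$

Averaging over $S=R(x)$ proves (6).

**One round.** Let $w_k=\nabla F(y_k)$ be the gradient at the end of round $k$, and let

$$
\varepsilon_k=\sum_{e:\{e\}\in\mathcal I}\big|\widetilde w_k(e)-w_k(e)\big|.
$$

The coordinates of $y^\diamond-v_k$ lie in $[-1,1]$ and vanish when $\{e\}\notin\mathcal I$. The choice of $v_k$ therefore gives

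$$
\langle y^\diamond-v_k,w_k\rangle\le\langle y^\diamond-v_k,w_k-\widetilde w_k\rangle\le\varepsilon_k.
$$

Together with (2) and (6), this yields

$$
F(y_k)-F(y_{k-1})\ge\delta\langle v_k,w_k\rangle\ge\delta\kappa\big(\mathrm{OPT}-F(y_k)\big)-\delta\varepsilon_k. \tag{7}
$$

**The errors telescope.** Fix $e$ with $\{e\}\in\mathcal I$. Picking $e$ alone is feasible, so $0\le g_S(e)\le g(\{e\})\le\mathrm{OPT}$ for every $S$. Given $y_{k-1}$, the weight $\widetilde w_k(e)$ is thus an average of at least $N^2$ independent variables in $[0,\mathrm{OPT}]$ with mean $w_{k-1}(e)$. Its standard deviation, and hence its mean absolute deviation, is at most $\mathrm{OPT}/N$. Since $w_{k-1}\ge w_k\ge0$ by (2),

$$
\sum_{k=1}^N\mathbb E\big|\widetilde w_k(e)-w_k(e)\big|
\le\sum_{k=1}^N\Big(\frac{\mathrm{OPT}}{N}+\mathbb E\big[w_{k-1}(e)-w_k(e)\big]\Big)
\le\mathrm{OPT}+w_0(e)\le2\,\mathrm{OPT}.
$$

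Summing over $e$ gives

$$
\delta\sum_{k=1}^N\mathbb E[\varepsilon_k]\le2m\delta\,\mathrm{OPT}=\frac{2}{9m}\,\mathrm{OPT}. \tag{8}
$$

Now add (7) over all rounds, use $0\le F(y_k)\le F(y_N)$, and take expectations:

$$
\mathbb E[F(y_N)]\ge\kappa\big(\mathrm{OPT}-\mathbb E[F(y_N)]\big)-\frac{2}{9m}\,\mathrm{OPT}.
$$

Rearranging and applying (4) proves (5). The second bound follows because $\frac{\kappa}{1+\kappa}\ge\frac\kappa2\ge1-\mathrm e^{-\frac\kappa2+\frac{\kappa}{18m^2}}$ and $\frac{2}{9m}\le\frac{\kappa+2}{3m\kappa}$. $\square$

This completes the proof of Tang's theorem, and the remaining results are byproducts. Keeping $F(y_k)$ in (7), instead of replacing it by $F(y_N)$, removes the factor $1/2$ from Tang's exponent.

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$
f(\pi^g)\ge\alpha\Big(1-\mathrm e^{-\kappa+\frac{\kappa}{18m^2}}-\frac{2}{9m}\Big)f(\pi^\diamond).
$$

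*Proof.* Put $D_k=\mathrm{OPT}-\mathbb E[F(y_k)]$. By (7), $(1+\delta\kappa)D_k\le D_{k-1}+\delta\,\mathbb E[\varepsilon_k]$. Iterating, and using $D_0\le\mathrm{OPT}$ and (8), gives

$$
D_N\le\Big((1+\delta\kappa)^{-N}+\frac{2}{9m}\Big)\mathrm{OPT}.
$$

Since $N\ln(1+\delta\kappa)\ge\kappa-\delta\kappa^2/2\ge\kappa-\frac{\kappa}{18m^2}$, the claim follows from (4). $\square$

For independent items and a matroid, this ratio is $1-1/\mathrm e-O(1/m)$. The constant $1-1/\mathrm e$ is the best possible for non-adaptive policies (Asadpour and Nazerzadeh 2016).

## 6. Adaptivity Gap with Prefix-closed Constraints

The adaptivity gap is the best adaptive utility divided by the best non-adaptive utility. Tang's Corollary 1 bounds it by the reciprocal of the approximation ratio. The argument for (6) gives a better bound directly, with no rounding scheme. It applies to every prefix-closed constraint, meaning a family of feasible sequences of items that contains all prefixes of its members.

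**Theorem 2.** *If $\kappa>0$, the adaptivity gap under any prefix-closed constraint is at most $1+1/\kappa$.*

*Proof.* We use the random-path policy of Gupta et al. (2016), as do Bradac et al. (2019) and Tang (2019). Let $A=E(\pi^\diamond,\Phi)$, and for $e\in A$ let $A_e$ be the set of items picked before $e$. Apply (1) to $f$ with $Y=\Phi_A$, $X=\Phi'_A$, and the subsets $\Phi'_{A_e}$. Averaging over $\Phi'$ gives

$$
f(\Phi_A)-g(A)\le\sum_{e\in A}g_{A_e}(\Phi_e).
$$

As before, $\Phi_{E\setminus e}$ determines whether $e\in A$, and in that case it also determines $A_e$. Hence (3) gives

$$
\kappa\big(\mathrm{OPT}-\mathbb E[g(A)]\big)\le\mathbb E\Big[\sum_{e\in A}g_{A_e}(e)\Big]=\mathbb E[g(A)]-g(\emptyset).
$$

So some outcome of $A$ has $g(A)\ge\frac{\kappa}{1+\kappa}\mathrm{OPT}$. Picking its items in the order of that run is a feasible non-adaptive policy. $\square$

For $\kappa=1$ this recovers the tight bound $2$ of Bradac et al. (2019). Tang's Theorem 2 states a bound of the same form for a different dependence parameter $\gamma$, which we do not consider here.

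## 7. Conclusion

Tang's guarantee follows by measuring each round against the gradient at its endpoint and summing. Dependence enters through one conditional expectation, sampling through a variance bound, and discretization through a telescoping sum. With no change to the policy, the leading term improves from $1-\mathrm e^{-\kappa/2}$ to $1-\mathrm e^{-\kappa}$, and the additive loss no longer grows as $\kappa$ tends to zero.

## References

Asadpour, A., H. Nazerzadeh. 2016. Maximizing stochastic monotone submodular functions. *Management Science* 62(8) 2374–2391.

Asadpour, A., H. Nazerzadeh, A. Saberi. 2008. Stochastic submodular maximization. *Proc. WINE*, 477–489.

Badanidiyuru, A., J. Vondrák. 2014. Fast algorithms for maximizing submodular functions. *Proc. SODA*.

Bian, A. A., B. Mirzasoleiman, J. M. Buhmann, A. Krause. 2017. Guaranteed non-convex optimization: Submodular maximization over continuous domains. *Proc. AISTATS*.

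Bradac, D., S. Singla, G. Zuzic. 2019. (Near) optimal adaptivity gaps for stochastic multi-value probing. arXiv:1902.01461.

Calinescu, G., C. Chekuri, M. Pál, J. Vondrák. 2011. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing* 40(6) 1740–1766.

Chekuri, C., J. Vondrák, R. Zenklusen. 2014. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing* 43(6) 1831–1879. arXiv:1105.4593.

Fisher, M. L., G. L. Nemhauser, L. A. Wolsey. 1978. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8 73–87.

Ganz Rozenman, A., A. Kulik, R. Schwartz, M. Singh. 2026. A Poisson process for submodular maximization. arXiv:2605.03071.

Gupta, A., V. Nagarajan, S. Singla. 2016. Algorithms and adaptivity gaps for stochastic probing. *Proc. SODA*.

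Mokhtari, A., H. Hassani, A. Karbasi. 2018. Stochastic conditional gradient methods: From convex minimization to submodular maximization. arXiv:1804.09554.

Tang, S. 2019. Price of dependence: Stochastic submodular maximization with dependent items. arXiv:1905.09719.
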